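# A Ratio Test for the Automatic Fatou Property of Law Invariant Risk Measures in General Probability Spaces

Claude

*Autonomous unpublished manuscript*

Abstract: Jouini, Schachermayer and Touzi proved that law invariant convex risk measures on the bounded random variables of an atomless space have the Fatou property. We extend this theorem to spaces with atoms and find a sharp threshold. Let $p_1\ge p_2\ge\cdots$ be the masses of the atoms, and let $\lambda=\limsup_k p_k/(1-p_1-\dots-p_k)$. If $\lambda<1$, then the theorem holds, even on purely atomic spaces. If $\lambda>1$ and the masses are distinct, then it fails, even for coherent and comonotone additive risk measures. On a geometric space it holds if and only if the common ratio is at least $1/2$. We do not classify the two remaining cases ($\lambda=1$, and $\lambda>1$ with repeated masses), but we show that the test cannot be extended to either. In particular, the theorem can fail on a space where every number in $[0,1]$ is the probability of an event.

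*Keywords*: Fatou property; law invariance; coherent risk measures; convex risk measures; atoms; subsums of series

---

**1. Introduction** A coherent risk measure in the sense of Artzner et al. (1999) evaluates a bounded random variable by its worst expected value over a family of test measures. In general these test measures are only finitely additive. They can be chosen to have densities exactly when the risk measure satisfies a continuity condition known as the *Fatou property* (Delbaen, 2002).

Kusuoka (2001) assumed this property in his representation of law invariant coherent risk measures. Jouini et al. (2006) then showed that on standard atomless spaces it follows from convexity and law invariance, and Svindland (2010) proved the same for all atomless spaces. Related results are now available for Orlicz spaces (Gao et al., 2018), for rearrangement invariant spaces (Chen et al., 2022), and for adapted law invariance (arXiv:2612.37834, 2026). All of them concern atomless probability spaces.

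Spaces with atoms are studied by Leitner (2005), Pichler and Shapiro (2012), and Noyan and Rudolf (2015). On such spaces Kusuoka representations need not exist. Noyan and Rudolf ask how to recognize the risk measures that have one, and note that Leitner's characterization is stated for risk measures with the Fatou property. This leads to a more basic question: on which spaces is the Fatou property itself a consequence of convexity and law invariance? To the best of our knowledge, no infinite purely atomic space was known to have this feature.

We answer the question by a ratio test, which compares the mass of each atom with the total mass that comes after it. If the upper limit $\lambda$ of these ratios is below 1, then the Fatou property is automatic. This covers every space that is not purely atomic, all power laws, and geometric distributions with ratio above $1/2$. If $\lambda>1$ and the masses are eventually distinct, as for Poisson distributions, then the property is not automatic. Moreover, the condition $\lambda<1$ characterizes the countable spaces on which the property is automatic and remains so under asymptotically negligible changes of the masses.

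At $\lambda=1$ the answer depends on arithmetic. The theorem of Jouini et al. holds for the masses $2^{-k}$. It fails for certain arbitrarily close masses, although in both cases the probabilities of events fill the interval $[0,1]$.

The classical proof rests on the fact that closed convex law invariant sets are stable under conditional expectations, and this is false in the presence of atoms. We work instead with chains of events, each having the same probability as a subset of the previous one. Our main step shows that such chains can spread a single atom over nearly all of the lighter atoms.

Three ingredients come from earlier work. Averaging equally distributed copies of a random variable is a standard device in the atomless theory (Jouini et al., 2006; Chen et al., 2022). The comparison of a term of a series with its tail goes back to Kakeya (1914). Lemma 4.2 uses the lazy expansions of Erdős et al. (1990). We also mention that Mackenzie (2019) uses a condition similar in spirit to $\lambda<1$ to represent qualitative probabilities; there, continuity is an assumption.

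Section 2 fixes the notation, and Section 3 states the results. We prove the positive statements in Section 4 and construct the counterexamples in Section 5. Section 6 lists the questions that remain open.

**2. Notation and basic concepts** Let $(\Omega,\mathcal A,\Pi)$ be a probability space, and let $\mathcal L^\infty$ be its space of bounded random variables. Inequalities between random variables hold almost surely, and $V_1\sim V_2$ denotes equality in distribution. We write $\mathbb N=\{1,2,\dots\}$, $[n]=\{1,\dots,n\}$ and $T_n=\mathbb N\setminus[n]$. For integers $n\le N$ we write $(n,N]=\{n+1,\dots,N\}$.

We adopt the sign convention of Noyan and Rudolf (2015), so large values of both random variables and risk measures are desirable. A mapping $\rho:\mathcal L^\infty\to\mathbb R$ is a *convex risk measure* if it has the following properties.

- *Monotone*: $V_1\le V_2\Rightarrow\rho(V_1)\le\rho(V_2)$.
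- *Concave*: $\rho(\alpha V_1+(1-\alpha)V_2)\ge\alpha\rho(V_1)+(1-\alpha)\rho(V_2)$ for $\alpha\in[0,1]$.
- *Translation invariant*: $\rho(V+x)=\rho(V)+x$ for $x\in\mathbb R$.

It is *coherent* if it is also positive homogeneous. We consider three further properties.

- *Law invariant*: $V_1\sim V_2\Rightarrow\rho(V_1)=\rho(V_2)$.
- *Comonotone additive*: $\rho(V_1+V_2)=\rho(V_1)+\rho(V_2)$ for comonotone $V_1,V_2$.
- *Fatou property*: $\rho(V)\ge\limsup_j\rho(V_j)$ whenever the $V_j$ are uniformly bounded and converge to $V$ almost surely.

Let $p_1\ge p_2\ge\cdots$ be the masses of the atoms of the space. If there are infinitely many atoms, we put

$$r_k=1-p_1-\dots-p_k\qquad\text{and}\qquad\lambda=\limsup_{k\to\infty}\frac{p_k}{r_k}.\tag{1}$$

Otherwise we put $\lambda=0$. Note that $\lambda=0$ for every space that is not purely atomic. A purely atomic space with infinitely many atoms will be called *countable*. We identify it with $\mathbb N$, so that $\Pi(\{k\})=p_k$ and $\Pi(T_k)=r_k$.

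Definition 2.1 *A set $\mathcal C\subset\mathcal L^\infty$ is* admissible *if it is convex and norm closed, and if $V\in\mathcal C$ implies $V'\in\mathcal C$ whenever $V'\ge V$ or $V'\sim V$. A probability space has the* automatic Fatou property *if every admissible set contains the almost sure limits of its uniformly bounded sequences.*

On such a space, every mapping with admissible upper level sets has the Fatou property. This applies to all monotone, quasi-concave, law invariant mappings that are upper semicontinuous in the norm. In particular, it applies to all law invariant convex risk measures, as these are Lipschitz continuous.

Membership in an admissible set will always be established by the next lemma.

Lemma 2.1 *Let $\mathcal C$ be admissible and $|V|\le\beta$. Assume that for every $\epsilon>0$ and $m\in\mathbb N$ there exist $Y_1,\dots,Y_m\in\mathcal C$, bounded above by $\beta$, such that the events $\{Y_l>V+\epsilon\}$ are pairwise disjoint. Then $V\in\mathcal C$.*

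Proof. The average of the $Y_l$ belongs to $\mathcal C$ and is at most $V+\epsilon+2\beta/m$. Hence the latter variable belongs to $\mathcal C$, and the claim follows by closedness. □

**3. The ratio test** We first recall the classical results, and then state our theorems and their consequences.

**3.1 Known results** Part (i) below is due to Delbaen (2002). Part (ii) is due to Jouini et al. (2006) and Svindland (2010); our proofs do not use it.

Theorem 3.1

*(i) On any probability space, a coherent risk measure $\rho$ has the Fatou property if and only if there is a set $\mathcal Q\subset\{Q\in\mathcal L^1:Q\ge0,\ \mathbb E(Q)=1\}$ such that*

$$\rho(V)=\inf_{Q\in\mathcal Q}\mathbb E(QV)\quad\textit{for all }V\in\mathcal L^\infty.\tag{2}$$

*(ii) On an atomless space, every convex, norm closed, law invariant subset of $\mathcal L^\infty$ contains the almost sure limits of its uniformly bounded sequences.*

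**3.2 Spaces with atoms** Our main result is the following.

Theorem 3.2 *Consider an arbitrary probability space.*

*(i) If $\lambda<1$, then the space has the automatic Fatou property. In particular, every law invariant convex risk measure on $\mathcal L^\infty$ has the Fatou property, and every law invariant coherent risk measure has a representation (2).*

*(ii) Assume that $p_{k-1}>p_k>r_k$ for infinitely many $k$. This is the case if $\lambda>1$ and the masses are eventually distinct. Then there is a law invariant coherent and comonotone additive risk measure on $\mathcal L^\infty$ without the Fatou property.*

The next theorem shows that the value $\lambda=1$ cannot be added to either part, and that $\lambda>1$ alone is not sufficient in part (ii).

Theorem 3.3

*(i) The space with $p_k=2^{-k}$ has the automatic Fatou property.*

*(ii) For any positive numbers $\epsilon_1,\epsilon_2,\dots$ there are weights $w_1>w_2>\dots>0$ with $|w_k-2^{-k}|<\epsilon_k$ and the following properties. The countable space with masses proportional to $w_k$ satisfies $p_k<r_k$ for all $k$, and $p_k/r_k\to1$. It carries a law invariant coherent and comonotone additive risk measure without the Fatou property.*

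*(iii) There is a countable space with $\lambda>1$, in which each mass occurs at most twice, that has the automatic Fatou property.*

Kakeya (1914) showed that if $p_k\le r_k$ for all $k$, then every number in $[0,1]$ is the probability of an event. This applies to the spaces in both (i) and (ii).

Corollary 3.1 *Consider a countable space.*

*(i) Assume that $p_{k+1}/p_k\to\theta$. The automatic Fatou property holds if $\theta>1/2$, and fails if $\theta<1/2$. For the geometric masses $p_k=(1-\theta)\theta^{k-1}$ it holds if and only if $\theta\ge1/2$.*

*(ii) We have $\lambda<1$ if and only if the automatic Fatou property holds on every countable space whose masses $p'_k$ are such that $p'_k/p_k$ has a finite positive limit.*

Proof. In part (i) we have $r_k/p_k\to\theta/(1-\theta)\in[0,\infty]$, and for $\theta<1$ the masses are eventually distinct. The claims follow from Theorem 3.2 and Theorem 3.3(i).

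All spaces in part (ii) have the same value of $\lambda$, which gives one direction. If $\lambda\ge1$, choose $1<k_1<k_2<\cdots$ with $(1+2^{-j})p_{k_j}>r_{k_j}$, and let

$$\mu_k=(1+2^{-k})\prod_{j\,:\,k_j\ge k}(1+2^{-j}).$$

The sequence $\mu_k$ decreases strictly to 1. For $k=k_j$ we have $\mu_kp_k>\mu_{k+1}r_k\ge\sum_{l>k}\mu_lp_l$. Thus Theorem 3.2(ii) applies to the masses proportional to $\mu_kp_k$. □

Theorem 3.1(ii) does not require monotonicity. On countable spaces this assumption is essential, as the next example shows.

Example 3.1 *On a countable space with distinct masses, let $\mathcal C$ consist of the variables $V(k)=2^{-k}+U(k)$, where $U$ is non-increasing and tends to 0. Then $\mathcal C$ is convex, norm closed and law invariant, but it is not closed under bounded pointwise limits.*

Proof. Convexity and closedness are clear. Let $V'\sim V\in\mathcal C$. Since $V$ is injective, the event $\{V'=V(k)\}$ has probability $p_k$ for each $k$. Only the first of these events can contain the atom 1, so it equals $\{1\}$. Continuing by induction we obtain $V'=V$, which proves law invariance. Finally, the choices $U=\mathbf 1_{[n]}$ converge pointwise to $U=1$, which is excluded. □

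**4. Spaces with the automatic Fatou property** In this section we prove Theorem 3.2(i), along with parts (i) and (iii) of Theorem 3.3. If the space consists of finitely many atoms, then almost sure convergence implies norm convergence, and there is nothing to prove.

Throughout the section, $\mathcal C$ is an admissible set, and $V_j\in\mathcal C$ is a uniformly bounded sequence that converges to $V$ almost surely. We put $\beta=\sup_j\|V_j\|_\infty+2$. The goal is to show that $V\in\mathcal C$.

**4.1 Spaces with an atomless part** Here a single rearrangement suffices to produce each of the variables required by Lemma 2.1.

Proposition 4.1 *Every space that is not purely atomic has the automatic Fatou property.*

Proof. Fix $\epsilon\in(0,1)$ and $m\in\mathbb N$. Choose a variable $\tilde V$ with finitely many values such that $V+\epsilon\le\tilde V\le V+2\epsilon$. The probabilities of the events $S_j=\{V_j>\tilde V\}$ tend to 0.

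There is an atomless event $D$ of positive probability on which $\tilde V$ takes a constant value $v$. Hence we can define $a$ as the smallest value for which $\{\tilde V=a\}$ contains events of arbitrarily small positive probability. Then $\tilde V\ge a$ on $S_j$ for all large $j$.

Choose disjoint events $G_1,\dots,G_m\subset\{\tilde V=a\}$ with positive probabilities that sum to at most $\Pi(D)/3$. Next, choose disjoint events $R_1,\dots,R_m\subset D\setminus\bigcup_lG_l$ with $\Pi(R_l)=2\Pi(G_l)$. Take $S=S_j$ with $j$ so large that $\tilde V\ge a$ on $S$ and $\Pi(S)\le\min_l\Pi(G_l)/2$. Let $W$ equal $\beta$ on $S$ and $\tilde V$ elsewhere. Since $W\ge V_j$, we have $W\in\mathcal C$.

For a given $l$ put $G=G_l\setminus S$, so that $\Pi(G)\ge\Pi(S)$. Choose events $R'\subset R\subset R_l\setminus S$ with $\Pi(R)=\Pi(G)$ and $\Pi(R')=\Pi(S)$. Define

$$Y_l=\begin{cases}a&\text{on }S\cup(R\setminus R'),\\ v&\text{on }G,\\ \beta&\text{on }R',\\ \tilde V&\text{elsewhere.}\end{cases}$$

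The variable $W$ takes the values $\beta,a,v$ on $S,G,R$, respectively. Therefore $Y_l\sim W$, and $Y_l\in\mathcal C$. Outside $G_l\cup R_l$ we have $Y_l\le\tilde V\le V+2\epsilon$, so Lemma 2.1 applies. □

**4.2 A criterion for countable spaces** From now on the space is countable. For a finite set $F\subset T_n$, let $\mathcal H_n(F)$ be the smallest convex family of functions $f:T_n\to[0,1]$ that contains $\mathbf 1_F$ and is closed under two operations:

- passing to a smaller function;
- passing to a function with the same distribution on $T_n$.

Lemma 4.1 *Assume that for every infinite set $H\subset\mathbb N$, every $n\in\mathbb N$ and every $\epsilon>0$ there exist a finite set $F\subset H\cap T_n$ and a function $f\in\mathcal H_n(F)$ with $f(k)\ge1-\epsilon$ for all large $k$. Then the space has the automatic Fatou property.*

Proof. Let $W_N$ equal $V$ on $[N]$ and $\beta$ on $T_N$. For each $\eta>0$ we have $W_N+\eta\ge V_j$ when $j$ is large. By closedness, $W_N\in\mathcal C$.

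Fix $\epsilon\in(0,1)$. Let $a=\liminf_kV(k)$, and consider the infinite set $H=\{k:V(k)\le a+\epsilon\}$. For $f:T_n\to[0,1]$ define

$$V^{n,f}=\begin{cases}V&\text{on }[n],\\ \beta-(\beta-a-\epsilon)f&\text{on }T_n.\end{cases}$$

Note that $0<\beta-a-\epsilon\le2\beta$. The family of all $f$ with $V^{n,f}\in\mathcal C$ is convex and closed under both of the operations above. It contains $\mathbf 1_F$ for every finite $F\subset H\cap T_n$, because $V^{n,\mathbf 1_F}\ge W_N$ for large $N$. Hence it contains $\mathcal H_n(F)$.

By assumption we thus obtain, for every $n$, a variable $Y_n=V^{n,f}\in\mathcal C$ with $Y_n\le\beta$ and

$$Y_n(k)\le a+\epsilon+2\beta\epsilon\le V(k)+2(1+\beta)\epsilon\qquad\text{for all large }k.$$

The set $\{Y_n>V+2(1+\beta)\epsilon\}$ is therefore a finite subset of $T_n$. Along a sufficiently sparse sequence of indices $n$ these sets are pairwise disjoint, and Lemma 2.1 applies. □

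If $p_k=2^{-k}$, then $\Pi(\{i\})=\Pi(T_i)$, so $\mathbf 1_{T_i}\in\mathcal H_n(\{i\})$ for all $i>n$. This proves Theorem 3.3(i). The next example proves Theorem 3.3(iii).

Example 4.1 *Let $\theta=(4-\sqrt{10})/6\approx0.14$. For each level $j\in\mathbb N$ take an atom $x_j$ of mass $(3-2\theta)\theta^j$, and two atoms $y_j,z_j$ of mass $(2-2\theta)\theta^j$ each. The resulting space has $\lambda>1$ and the automatic Fatou property.*

Proof. Let $\Lambda_j$ be the set of all atoms at levels greater than $j$, and let $O_j=\{x_l,y_l:l>j\}$. Since $(7-6\theta)\theta=1-\theta$, we have $\Pi(\Lambda_j)=\theta^j$ for $j\ge0$. In particular, the masses sum to 1, and $\lambda\ge2-2\theta>1$. We also have $\Pi(O_j)=(1-2\theta)\theta^j$, which gives

$$\Pi(\{x_j\})=\Pi(\{y_j\}\cup\Lambda_j)\qquad\text{and}\qquad\Pi(\{y_j,z_j\})=\Pi(\{x_j\}\cup O_j).\tag{3}$$

We verify the assumption of Lemma 4.1, using only levels that lie inside $T_n$. If $H$ contains an atom $x_j$ at such a level, then the first identity in (3) suffices. Otherwise, for a given $m$, let $F\subset H$ consist of one atom from each of $m$ levels $j_1<\dots<j_m$. Since $y_j$ and $z_j$ have equal masses, the indicator $f_0$ of $\{z_{j_1},\dots,z_{j_m}\}$ belongs to $\mathcal H_n(F)$.

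Put $\gamma_l=1-2^{-l}$. For $1\le l\le m$ let $f_l$ equal 1 on $\{z_{j_{l+1}},\dots,z_{j_m}\}$, equal $\gamma_l$ on $O_{j_l}$, and vanish elsewhere. Suppose that $f_{l-1}\in\mathcal H_n(F)$, and write $j=j_l$. The function $f_{l-1}$ equals 1 at $z_j$ and $\gamma_{l-1}$ on $\{x_j,y_j\}\cup O_j$. Average it with its copy in which $y_j$ and $z_j$ are interchanged. This puts the value $\gamma_l$ on both atoms. By the second identity in (3) we can now exchange the values on $\{y_j,z_j\}$ and $\{x_j\}\cup O_j$. The result is at least $f_l$, so $f_l\in\mathcal H_n(F)$.

By induction, $\gamma_m\mathbf 1_{\{x_j\}}\in\mathcal H_n(F)$ for $j>j_m$. The first identity in (3) then gives $\gamma_m\mathbf 1_{\Lambda_j}\in\mathcal H_n(F)$, and $\gamma_m\to1$. □

**4.3 Chains of equally likely events** The two spaces above satisfy special identities between their masses. We now assume only that $\lambda<1$. Fix $c\in(0,1)$ and $k_0$ such that

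$$p_k\le(1-c)r_k\qquad\text{for all }k>k_0.\tag{4}$$

For these $k$ we also have $r_{k-1}\le2r_k$. We begin with two facts about subsums.

Lemma 4.2 *Let $n\ge k_0$ and $0<d\le r_n$. There is an infinite set $K\subset T_n$ with $\Pi(K)=d$ such that*

$$\Pi(K\cap T_k)\ge cr_k\tag{5}$$

*holds for all $k\ge\min K$. If $d\ge cr_n$, then (5) holds for all $k\ge n$.*

Proof. Put $d_n=d$. For $k>n$, if $d_{k-1}>r_k$, then include $k$ in $K$ and set $d_k=d_{k-1}-p_k$. Otherwise set $d_k=d_{k-1}$. By induction $0<d_k\le r_k$. As $r_k\to0$, it follows that $d_k=\Pi(K\cap T_k)$ and that $K$ is infinite. For $k\in K$ we have $d_k>r_k-p_k\ge cr_k$. For $k\notin K$ we have $d_k/r_k\ge d_{k-1}/r_{k-1}$. Both claims follow. □

Lemma 4.3 *Let $k_0\le s\le N$. Every closed real interval of length $(1-c)r_N$ that meets $[0,r_s-r_N]$ contains $\Pi(Z)$ for some $Z\subset(s,N]$.*

Proof. We use backward induction on $s$; the case $s=N$ is trivial. For $s<N$ put $\sigma=r_{s+1}-r_N$, so that $r_s-r_N=p_{s+1}+\sigma$. By (4),

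$$p_{s+1}-\sigma\le r_N-cr_{s+1}\le(1-c)r_N.$$

Hence the given interval cannot lie strictly between $\sigma$ and $p_{s+1}$. It therefore meets $[0,\sigma]$ or $p_{s+1}+[0,\sigma]$. In the first case we apply the induction hypothesis. In the second case we apply it to the interval shifted by $-p_{s+1}$, and add $s+1$ to $Z$. □

We write $A\to A'$ if $\Pi(A')=\Pi(B)$ for some $B\subset A$. We will construct $B$ and $A'$ from left to right, one block of indices at a time, while tracking the *balance*

$$\Pi(B\cap[n])-\Pi(A'\cap[n]).$$

The elements of a block that are missing from a set are its *holes*. The next lemma is the key step. It shows that the holes can be made lighter and pushed toward the end of the block, while the balance stays in the range $[cr_n,r_n]$. In its statement, $Z$, $E$ and $Z'$ are the holes of $A$, $B$ and $A'$, respectively.

Lemma 4.4 *Let $k_0\le n<N$, $Z\subset(n,N]$ and $d\in[cr_n,r_n]$. There are sets $E,Z'\subset(n,N]$ with $E\supset Z$ such that*

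*(i) $d-\Pi(E)+\Pi(Z')\in[cr_N,r_N]$;*

*(ii) $\Pi(Z')\le\Pi(Z)/(1+c)+r_N$;*

*(iii) $r_k\le\Pi(Z)+r_N$ for every $k\in Z'$.*

Proof. Let $K$ be the set given by Lemma 4.2 for $n$ and $d$. For $n\le h\le N$ put

$$E_h=Z\cup\big(K\cap(n,h]\big)\qquad\text{and}\qquad x_h=\Pi(E_h)-d.$$

We have $\Pi(K\cap(n,h])=d-\Pi(K\cap T_h)$ and $cr_h\le\Pi(K\cap T_h)\le r_h$. Therefore

$$-r_h\le x_h\le\Pi(Z)-cr_h.\tag{6}$$

In particular $x_N\ge-r_N$. Let $h$ be the smallest index with $x_h\ge-r_N$, and put $E=E_h$ and $x=x_h$.

We claim that $x\le r_h$. If $h=n$, then $x\le\Pi(Z)\le r_n$. If $h>n$, then $x\le x_{h-1}+p_h<p_h\le r_h$. Together with (6), the claim yields

$$(1+c)x\le x+cr_h\le\Pi(Z).\tag{7}$$

Now consider the interval $\Delta=[x+cr_N,\ x+r_N]$. Its right endpoint is non-negative. By (6), its left endpoint satisfies

$$x+cr_N\le\Pi(Z)\le r_n-r_N.\tag{8}$$

Let $s$ be the largest index in $\{n,\dots,N\}$ with $r_s-r_N\ge x+cr_N$. Then $\Delta$ meets $[0,r_s-r_N]$, so Lemma 4.3 provides $Z'\subset(s,N]$ with $\Pi(Z')\in\Delta$.

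Part (i) holds because $d-\Pi(E)=-x$. Part (ii) follows from $\Pi(Z')\le x+r_N$ and (7). Finally, every $k\in Z'$ exceeds $s$, so $r_k-r_N<x+cr_N$. By (8) this implies part (iii). □

The lemma does not remove the holes completely. However, by shifting the blocks we can place the remaining holes in disjoint locations, and by convexity this is enough.

Proposition 4.2 *Assume (4), and let $i>k_0$ and $m\in\mathbb N$. There are $m$ sets, each obtained from $\{i\}$ by a finite chain $\{i\}\to A_1\to\dots\to A_M$ of subsets of $T_{i-1}$, such that every sufficiently large $k$ is missing from at most one of them.*

Proof. Put $\Gamma=4/c$, and choose $M$ with $(1+c)^{M-1}\ge(2\Gamma)^m$.

We first prepare the initial balances. Let $i_0=i$. For $t=1,\dots,M$, let $K_t\subset T_{i_{t-1}}$ be the set given by Lemma 4.2 for $n=i_{t-1}$ and $d=p_{i_{t-1}}$, and let $i_t=\min K_t$. Then

$$p_{i_{t-1}}-\Pi(K_t\cap[n])\in[cr_n,r_n]\qquad\text{for all }n\ge i_M\text{ and }1\le t\le M.\tag{9}$$

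Next we choose the blocks. Let $\nu_0=i_M$, and for $j\ge1$ let $\nu_j$ be the first index with $\Gamma r_{\nu_j}<r_{\nu_{j-1}}$. Since $r_{k-1}\le2r_k$, we have

$$\Gamma r_{\nu_j}<r_{\nu_{j-1}}\le2\Gamma r_{\nu_j}.\tag{10}$$

Fix a shift $s\in\{0,\dots,m-1\}$. Put $n_b=\nu_{s+bm}$ for $b\ge0$, and $I_b=(n_{b-1},n_b]$ for $b\ge1$. By (10),

$$\Pi(I_b)\le r_{n_{b-1}}\le(2\Gamma)^mr_{n_b}.\tag{11}$$

Let $A_0=\{i\}$, with holes $Z_{0,b}=I_b$. For $t=1,\dots,M$ we construct sets $Z_{t,b}\subset I_b$ such that

$$A_t=\big(K_t\cap[n_0]\big)\cup\bigcup_{b\ge1}\big(I_b\setminus Z_{t,b}\big)$$

satisfies $A_{t-1}\to A_t$.

Start with the balance $d_0=p_{i_{t-1}}-\Pi(K_t\cap[n_0])$, which lies in $[cr_{n_0},r_{n_0}]$ by (9). For $b=1,2,\dots$ in turn, apply Lemma 4.4 to the block $I_b$, the holes $Z_{t-1,b}$ and the balance $d_{b-1}$. This gives sets $E_b\supset Z_{t-1,b}$ and $Z_{t,b}$, and a new balance

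$$d_b=d_{b-1}-\Pi(E_b)+\Pi(Z_{t,b})\in[cr_{n_b},r_{n_b}].$$

Since $i_{t-1}\in A_{t-1}$, the set

$$B=\{i_{t-1}\}\cup\bigcup_{b\ge1}(I_b\setminus E_b)$$

is contained in $A_{t-1}$. By construction, $d_b=\Pi(B\cap[n_b])-\Pi(A_t\cap[n_b])$. As $d_b\to0$, we obtain $\Pi(A_t)=\Pi(B)$, so indeed $A_{t-1}\to A_t$.

It remains to locate the holes of $A_M$. Iterating Lemma 4.4(ii), and using (11) and the choice of $M$, we find for every $b$ that

$$\Pi(Z_{M-1,b})\le\frac{\Pi(I_b)}{(1+c)^{M-1}}+\frac{1+c}{c}\,r_{n_b}\le\Big(2+\frac1c\Big)r_{n_b}.$$

By Lemma 4.4(iii), every $k\in Z_{M,b}$ therefore satisfies $r_k\le(3+1/c)r_{n_b}\le\Gamma r_{n_b}$. Writing $n_b=\nu_j$, we conclude from (10) that $k\in(\nu_{j-1},\nu_j]$.

Thus an index $k>\nu_{m-1}$ can be missing from $A_M$ only if it lies in some $(\nu_{j-1},\nu_j]$ with $j\equiv s\pmod m$. For a given $k$ this happens for at most one shift $s$. The $m$ sets $A_M$ obtained from the $m$ shifts are as required. □

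Proof of Theorem 3.2(i). By Proposition 4.1 we may assume that the space is countable. Let $H$, $n$ and $\epsilon$ be as in Lemma 4.1. Choose $i\in H$ with $i>\max(n,k_0)$, and choose $m\ge1/\epsilon$. If $A\to A'$ holds for two subsets of $T_n$ and $\mathbf 1_A\in\mathcal H_n(\{i\})$, then $\mathbf 1_{A'}\in\mathcal H_n(\{i\})$. Hence $\mathcal H_n(\{i\})$ contains the indicators of the $m$ sets in Proposition 4.2, and also their average. This average is at least $1-1/m$ at all large indices, so Lemma 4.1 applies. The representation (2) follows from Theorem 3.1(i). □

**5. Risk measures without the Fatou property** Our counterexamples are worst-case risk measures that ignore a family of events. We continue to work on countable spaces.

Definition 5.1 *A non-empty family $\mathcal N$ of subsets of $\mathbb N$ is a* law invariant ideal *if the following conditions hold.*

- *$\mathbb N\notin\mathcal N$.*
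- *$\mathcal N$ is closed under subsets and finite unions.*
- *If $A\in\mathcal N$ and $\Pi(A')=\Pi(A)$, then $A'\in\mathcal N$.*

Lemma 5.1 *For a law invariant ideal $\mathcal N$, the mapping*

$$\rho(V)=\sup\big\{x\in\mathbb R:\{V<x\}\in\mathcal N\big\}$$

*is a law invariant coherent and comonotone additive risk measure. If $\mathcal N$ contains all finite subsets of some set $H\notin\mathcal N$, then $\rho$ does not have the Fatou property.*

Proof. It is immediate that $\rho$ is finite, monotone, translation invariant, positive homogeneous and law invariant. It is superadditive because

$$\{V_1+V_2<x_1+x_2\}\subset\{V_1<x_1\}\cup\{V_2<x_2\}.$$

Now let $V_1,V_2$ be comonotone, and let $x_1>\rho(V_1)$ and $x_2>\rho(V_2)$. The sets $\{V_1<x_1\}$ and $\{V_2<x_2\}$ are nested, and neither belongs to $\mathcal N$. The smaller one is contained in $\{V_1+V_2<x_1+x_2\}$, so $\rho(V_1+V_2)\le x_1+x_2$. This proves comonotone additivity.

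Finally, $\rho(-\mathbf 1_{H\cap[n]})=0$ for all $n$, while $\rho(-\mathbf 1_H)=-1$. □

Proof of Theorem 3.2(ii). The assumption implies $r_k\to0$, so the space is countable. Among the indices $h$ with $p_{h-1}>p_h>r_h$, choose $H=\{h_1<h_2<\cdots\}$ so sparse that

$$r_{h_{j+1}-1}<p_{h_j-1}-p_{h_j}\qquad\text{for all }j.$$

We claim that if $F\subset H$ is finite and $\Pi(A)=\Pi(F)$, then $A=F$. This is clear for $F=\emptyset$. Otherwise let $h=\min F$. Then $r_h<p_h\le\Pi(A)<p_{h-1}$. The upper bound shows that $A$ contains no index below $h$, and the lower bound then forces $h\in A$. Removing $h$ from both sets, we obtain the claim by induction.

The finite subsets of $H$ thus form a law invariant ideal, and Lemma 5.1 applies. □

This argument uses events that no other event matches in probability. In the space of Theorem 3.3(ii) every atom has the same probability as a set of lighter atoms, so a different obstruction is needed. We obtain it by perturbing the masses $2^{-k}$ with a lacunary series of Liouville type.

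Proof of Theorem 3.3(ii). We write $\langle f,g\rangle=\sum_kf(k)g(k)$. Let $L_1,L_2,\dots$ be a list of integer sequences in which every finitely supported integer sequence occurs infinitely often. By inserting zero sequences, we can arrange that $L_j$ is supported in $[j-1]$ and that $\|L_j\|_1\le j$. Put $v_j=L_j-\mathbf 1_{\{j\}}$. Then $v_j$ is supported in $[j]$, and $\|v_j\|_1\le j+1$.

Choose positive integers $N_j$ that grow so fast that, with $e_j=4^{-N_j}$,

$$N_{j+1}\ge2N_j,\qquad\sum_{l>j}(l+1)e_l<\frac{e_j}{2},\qquad2e_j<\min(\epsilon_j,8^{-j}).\tag{12}$$

Define the weights

$$w_k=2^{-k}+\sum_{j\ge1}e_jv_j(k).$$

By (12) we have $|w_k-2^{-k}|<2e_k$. Hence the weights are positive, strictly decreasing, and as close to $2^{-k}$ as required, and the corresponding space satisfies $p_k/r_k\to1$.

To see that $p_k<r_k$, let $\chi=\mathbf 1_{T_k}-\mathbf 1_{\{k\}}$. Its inner product with the sequence $(2^{-l})$ is 0. Its inner product with $v_j$ is 0 for $j<k$, and 1 for $j=k$. By (12) we obtain $\langle w,\chi\rangle>e_k/2>0$, as needed.

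Now consider finite sequences of sets $U_0\subset U_1\subset\dots\subset U_M$, where $U_0$ is finite and

$$U_t=U_{t-1}\cup J_t,\qquad\Pi(J_t)=\Pi(B_t)\ \text{ for some }B_t\subset U_{t-1}.\tag{13}$$

Let $\mathcal N$ consist of all subsets of the sets $U_M$ that arise in this way. The family $\mathcal N$ contains every finite set, and it is closed under subsets and under passing to equally likely events. It is also closed under finite unions, since two such sequences can be performed one after the other, starting from the union of their initial sets. By Lemma 5.1 with $H=\mathbb N$, it only remains to prove that $\mathbb N\notin\mathcal N$.

Suppose that $U_M=\mathbb N$. After deleting redundant steps, we can choose $k_t\in J_t\setminus U_{t-1}$ for each $t$. The sequences $\chi_t=\mathbf 1_{J_t}-\mathbf 1_{B_t}$ satisfy $\chi_t(k_t)=1$, and $\chi_s(k_t)=0$ for $s<t$. Thus the integer matrix $(\chi_s(k_t))$ is triangular with unit diagonal. Consequently, there is an integer sequence $L$, supported in $\{k_1,\dots,k_M\}$, such that

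$$\langle L,\chi_t\rangle=-2\qquad\text{for }t=1,\dots,M.$$

Take a large $j$ with $L_j=L$. Write $N=N_j$ and $u=2^{-N}$, so that $e_j=u^2$. For $A\subset\mathbb N$ put

$$\tau(A)=\sum_{k\in A\cap T_N}2^{-k}\in[0,u].$$

By (13) we have $\langle w,\chi_t\rangle=0$. Expanding this equality gives

$$\tau(J_t)-\tau(B_t)=-\Big(\sum_{k\le N}2^{-k}\chi_t(k)+\sum_{l<j}e_l\langle v_l,\chi_t\rangle\Big)+\Big(e_j\big(2+\chi_t(j)\big)-\sum_{l>j}e_l\langle v_l,\chi_t\rangle\Big).\tag{14}$$

The first term on the right is an integer multiple of $u$, because $2N_l\le N$ for $l<j$. By (12), the second term is strictly positive and less than $4u^2$. The left side of (14) is at most $u$. Therefore the first term cannot be positive, and we obtain $\tau(J_t)\le\tau(B_t)+4u^2$. As $B_t\subset U_{t-1}$, it follows that

$$\tau(U_t)\le2\tau(U_{t-1})+4u^2.$$

For large $j$ we have $\tau(U_0)=0$, and hence $u=\tau(U_M)\le2^{M+2}u^2$. But $M$ is fixed, while $u$ can be made arbitrarily small by increasing $j$. This contradiction shows that $\mathbb N\notin\mathcal N$. □

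**6. Conclusion and future research** The theorem of Jouini et al. (2006) does not depend on the absence of atoms. It holds whenever $\lambda<1$, and the constant 1 is the best possible. On all such spaces, law invariant coherent risk measures on $\mathcal L^\infty$ are worst-case expectations over sets of densities, whether or not they have Kusuoka representations.

Two cases remain unclassified. The first is $\lambda=1$. By Theorem 3.3, neither the asymptotic behavior of the masses nor the set of probabilities of events decides this case. A concrete open instance is the negative binomial space with masses proportional to $k2^{-k}$. The second case is $\lambda>1$ with repeated masses, where Example 4.1 shows that averaging over equally likely atoms can restore the Fatou property.

It would also be interesting to find the corresponding threshold for risk measures on random vectors. Lemma 4.1 relies on the fact that a bounded real sequence has a smallest cluster point, and this has no analogue in higher dimensions.
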